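**ON THE VANISHING DISCOUNT LIMIT IN CONTROLLED FINITE STATE MARKOV PROCESSES AND THE GEOMETRY OF THE CONTROL SETS**

Claude

*Autonomous unpublished manuscript*

**1.** We ask when, in a finite state controlled Markov chain with compact control sets, every limit of discount optimal strategies maximizes the average gain.

For finite control sets this is always so [1]. For compact sets an optimal strategy need not exist [2], although stationary strategies come arbitrarily close to the optimum [3], [4]. Fainberg [5] proved existence under either of two conditions on the transitions: (i) no stationary strategy has more than one ergodic class; (ii) the convex hull of the transition vectors of each state is a polytope. For a single given gain function, there are criteria for the existence of an optimal strategy [6] and for the solvability of the optimality equations [7], [8]. The vanishing discount method has been justified under bounds on the relative values [9] and under recurrence conditions [10]. An example in which it fails, and no optimal strategy exists, is discussed in [11]. We know of no necessary and sufficient condition for its validity.

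Below, the transition functions are continuous and the gain functions are bounded and upper semi-continuous. We prove that the passage to the limit is valid for all uniformly convergent sequences of gain functions if and only if the first optimality equation has a linear error bound. This holds whenever no stationary strategy has more than two ergodic classes (Section 3). We then determine which control sets can take the place of the polytopes in (ii). The passage to the limit is valid in all processes whose transitions depend affinely on a control from a compact set $A$ in a Euclidean space if and only if the cone of non-negative affine functions on $A$ is *amenable* (Section 4). All feasible constrained problems for these processes have solutions if and only if this cone is *nice* (Section 5). Both classes of cones come from conic programming [12]–[14]. For example, a disc has both properties and a half-disc has neither, while a certain three-dimensional body has only the second.

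**2.** The states form the set $X=\{1,\dots,s\}$. In state $x$ a control $a$ is taken from a non-empty compact metric space $A_x$, and the next state is $z$ with probability $p_x(z|a)$, continuous in $a$. We call these data the *transition law*. A *gain function* is a family $q=\{q_x(a)\}$ of bounded upper semi-continuous functions. A vector $u\in R^s$ is also regarded as a gain function that does not depend on the control. Norms are supremum norms, and vector inequalities are coordinatewise.

A strategy $\pi$ may be randomized and may depend on the whole past of the trajectory $x_0,a_1,x_1,\dots$. Put
$$F_x(q,\pi,N)=\mathbf E_x^\pi\sum_{t=1}^N q_{x_{t-1}}(a_t),\qquad T_x(q,N)=\sup_\pi F_x(q,\pi,N),$$
$$W_x(q,\pi)=\liminf_{N\to\infty}\frac1N F_x(q,\pi,N),\qquad V_x(q)=\sup_\pi W_x(q,\pi).$$
The strategy $\pi$ is *optimal* if $W(q,\pi)=V(q)$.

Stationary strategies are identified with *selectors* $\varphi\in A_1\times\dots\times A_s$. A selector has a gain vector $q(\varphi)$ and a transition matrix $P(\varphi)$, whose powers have a Cesàro limit $M(\varphi)$. Thus $W(q,\varphi)=M(\varphi)q(\varphi)$. The identity matrix is denoted by $E$. By [3], [4], for continuous $q$,
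$$V_x(q)=\sup_\varphi W_x(q,\varphi).\tag{1}$$

For $u\in R^s$ let
$$D_xu(a)=\sum_z p_x(z|a)u_z-u_x,\qquad (Hu)_x=\max_{a\in A_x}D_xu(a).$$
The vector $u$ is *excessive* if $Hu\le0$. The equation $Hu=0$ is the first of the two optimality equations for the average gain. For a stopping time $\tau$ with finite mean,
$$\mathbf E_x^\pi u_{x_\tau}-u_x=\mathbf E_x^\pi\sum_{t=1}^{\tau}D_{x_{t-1}}u(a_t).\tag{2}$$

Let $\lambda>0$. The normalized value $v=v(q,\lambda)$ of the problem with discount factor $1/(1+\lambda)$ satisfies $\|v\|\le\|q\|$ and is the unique solution of
$$\lambda v_x=\max_{a\in A_x}\,[\lambda q_x(a)+D_xv(a)],\qquad x\in X.\tag{3}$$
A selector is optimal in that problem for all initial states exactly when it attains the maxima in (3). We then call it $(q,\lambda)$-*optimal*.

We call the transition law *stable* if it has the following property: whenever $\|q^n-q\|\to0$, $\lambda_n\to0$, and $(q^n,\lambda_n)$-optimal selectors $\varphi_n$ converge to $\varphi$, the selector $\varphi$ is optimal for $q$. By compactness, a stable law has a stationary optimal strategy for every gain function.

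**3.** Fix a randomized stationary strategy $\sigma$ which uses finitely many controls and gives positive probability to every transition that is possible under some control. No control leads out of an ergodic class of $\sigma$. Let $X^*$ be the set of states that are recurrent for at least one selector.

**Lemma 1.** *There is a constant $B$ such that under every selector the mean time to reach $X^*$ is at most $B$, and such that, whenever $\|Hu\|\le1$, the oscillation of $u$ on every ergodic class of every selector is at most $B$. For such $u$ the vector $V(u)$ is excessive and $V(u)\ge u-2B$.*

PROOF. The probability of reaching $X^*$ within $s$ steps is a positive continuous function of the selector. It is therefore bounded away from zero, which gives the first assertion.

For each pair $x,z$ lying in a common ergodic class of some selector, fix one such selector. By (2), $u_z-u_x$ does not exceed its mean passage time from $x$ to $z$. There are finitely many pairs, so the second assertion follows.

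The vector $V(u)$ is excessive because an arbitrary first control can be followed by a nearly optimal strategy. Finally, use a selector attaining the maxima in $Hu$ until the time $\tau$ of reaching $X^*$, and then a selector for which $x_\tau$ is recurrent. By (2), $\mathbf E_xu_{x_\tau}\ge u_x-B$, and $u_{x_t}\ge u_{x_\tau}-B$ for $t\ge\tau$. The lemma is proved.

The next proof is the usual argument by an optimality inequality (cf. [9]), except that we subtract from the discounted value an excessive vector instead of a constant.

**Lemma 2.** *Suppose that every $u\in R^s$ is within distance $C\|Hu\|$ of an excessive vector. Then the law is stable, and the limit selector $\varphi$ in the definition of stability satisfies*
$$F(q,\varphi,N)\ge NV(q)-4C\|q\|,\qquad N=1,2,\dots.$$

PROOF. Let $v^n=v(q^n,\lambda_n)$. By (3), $\|Hv^n\|\le2\lambda_n\|q^n\|$. Hence $v^n=w^n+\lambda_nr^n$, where $w^n$ is excessive and $\|r^n\|\le2C\|q^n\|$. Along a subsequence, $v^n\to v$ and $r^n\to r$, and then $Hv=0$. We have
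$$\lambda_nv^n=\lambda_nq^n(\varphi_n)+(P(\varphi_n)-E)v^n\le\lambda_n\,[q^n(\varphi_n)+(P(\varphi_n)-E)r^n].$$
In the limit, the equality gives $P(\varphi)v=v$. The inequality, divided by $\lambda_n$, gives $v\le q(\varphi)+(P(\varphi)-E)r$ by upper semi-continuity. Multiplying by $P^t(\varphi)$ and summing over $0\le t<N$, we obtain
$$F(q,\varphi,N)\ge Nv-4C\|q\|.\tag{4}$$

Put $\varepsilon_n=\|q^n-q\|+\|v^n-v\|$. By (3), for all $x$ and $a$,
$$q_x(a)\le v_x+\varepsilon_n-D_xv^n(a)/\lambda_n .$$
Since $v$ is excessive, (2) shows that for every strategy
$$F(q,\pi,N)\le N(v+\varepsilon_n)+2\|v^n\|/\lambda_n.\tag{5}$$
Divide by $N$, let $N\to\infty$, and then let $n\to\infty$. This gives $V(q)\le v$, which together with (4) proves the lemma.

**Lemma 3.** *If the law is stable, there is a constant $C$ such that every $u\in R^s$ is within distance $C\|Hu\|$ of a solution of $Hw=0$.*

PROOF. By (3), the vector $u'=v(u,\lambda)$ satisfies
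$$Hu'=\lambda(u'-u).\tag{6}$$
At a state where $Hu'$ is largest, $u'-u$ is largest too, and hence $Hu'\le Hu$ there. The opposite inequality holds where $Hu'$ is smallest. Thus $\|Hu'\|\le\|Hu\|$.

It suffices to find $\lambda>0$ and $\theta<1$ such that $\|Hu'\|\le\theta\|Hu\|$ for all $u$. Indeed, by (6) the iterates of the map $u\mapsto u'$ then converge to a vector $w$ with $Hw=0$ and $\|w-u\|\le\|Hu\|/(\lambda(1-\theta))$.

Suppose that there are no such $\lambda$ and $\theta$. By homogeneity there are vectors $u^n$ for which $w^n=v(u^n,1/n)$ and $d^n=Hw^n$ satisfy
$$\|Hu^n\|=1,\qquad 1-1/n<\|d^n\|\le1,\qquad w^n=u^n+nd^n.$$
Let the selectors $\psi_n$ and $\varphi_n$ attain the maxima in $Hu^n$ and $Hw^n$ respectively. We may assume that $\psi_n\to\psi$, $\varphi_n\to\varphi$ and $d^n\to d$, where $\|d\|=1$. From
$$n(P(\psi_n)-E)d^n\le d^n-Hu^n\le n(P(\varphi_n)-E)d^n$$
we get
$$P(\psi)d\le d\le P(\varphi)d.\tag{7}$$
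Also $M(\psi)d^n\ge M(\psi)(P(\psi)-E)w^n=0$, so that $d\ge M(\psi)d\ge0$. Consequently $d_x=1$ for some state $x$.

Choose $\lambda_n\to0$ with $\lambda_n\|w^n\|\to0$, and put $q^n=\lambda_nw^n-d^n$. Substitution in (3) shows that $v(q^n,\lambda_n)=\lambda_nw^n$ and that $\varphi_n$ is $(q^n,\lambda_n)$-optimal. Since $q^n\to-d$, stability and (7) give
$$V_x(-d)=-(M(\varphi)d)_x\le-1.$$

On the other hand, $d^n\le0$ at a maximum point of $w^n$ on any ergodic class of $\sigma$. Every such class therefore contains a state where $d\le0$. As $d\le1$ everywhere, $W_x(-d,\sigma)>-1$. This contradiction proves the lemma.

**Theorem 1.** *The following properties of a transition law are equivalent. In* (b)–(e), *$C$ stands for some constant depending only on the law.*

(a) *The law is stable.*

(b) *Every $u\in R^s$ is within distance $C\|Hu\|$ of a solution of $Hw=0$.*

(c) *Every $u\in R^s$ is within distance $C\|Hu\|$ of an excessive vector.*

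(d) *For every gain function $q$ there is a selector $\varphi$ such that $F(q,\varphi,N)\ge NV(q)-C\|q\|$ for all $N$.*

(e) *$T(q,N)\ge NV(q)-C\|q\|$ for all $q$ and $N$.*

PROOF. The implications (b)⇒(c) and (d)⇒(e) are immediate. Lemma 3 gives (a)⇒(b), and Lemma 2 derives (a) and (d) from (c). It remains to derive (c) from (e).

By homogeneity we may assume that $\|Hu\|=1$. Put $\bar u=V(u)$. In view of Lemma 1, we need only bound $\bar u-u$ from above. Let $\chi$ be the indicator of $Z=\{x:\bar u_x>u_x+B+1\}$, and let $w=\min\{\bar u,u+B+1\}$. Then $w\ge u-2B$. Moreover, $Hw\le Hu\le1$ on $Z$ and $Hw\le H\bar u\le0$ outside $Z$. Thus $Hw\le\chi$.

Take an integer $N\ge\|u\|$ and put $q=u/N-\chi$, so that $\|q\|\le2$. For any strategy let $c=F_x(\chi,\pi,N)$. By (2), $\mathbf E_x^\pi u_{x_t}\le w_x+c+2B$ for $t<N$. Averaging over these $t$ and subtracting $c$, we find
$$T(q,N)\le w+2B\le u+3B+1.\tag{8}$$

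Now let $\varphi$ be any selector. On each of its ergodic classes the excessive vector $\bar u$ is constant and is not less than the stationary mean of $u$. If the class meets $Z$, the difference is at least $1$, by Lemma 1. Therefore
$$M(\varphi)\chi\le M(\varphi)(\bar u-u)\le\bar u-W(u,\varphi),$$
and so
$$NW(q,\varphi)\ge\bar u-(N+1)(\bar u-W(u,\varphi)).$$
By (1), $NV(q)\ge\bar u$. Now (e) and (8) give $\bar u\le u+3B+1+2C$. The theorem is proved.

**Corollary 1.** *If no selector has more than two ergodic classes, the law is stable.*

PROOF. Join two states of $X^*$ if they lie in a common ergodic class of some selector. Disjoint ergodic classes of different selectors are also ergodic classes of a single selector. Hence the resulting graph has at most two connected components.

Let $\|Hu\|=1$, and let $z\in X^*$ be accessible from $x\in X^*$ under $\sigma$. We claim that $u_z\le u_x+B'$, with $B'$ independent of $u$. If $x$ and $z$ are in the same component, this follows from Lemma 1. Suppose they are not. Every ergodic class of $\sigma$ contains an ergodic class of a selector, and hence a whole component. It therefore contains $x$ or $z$, and in either case it contains $z$. So $\sigma$ leads from $x$ to $z$ in finite mean time, and (2) proves the claim.

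Thus $W(u,\varphi)\le u+B'$ on $X^*$ for every selector. Applying (2) at the time of reaching $X^*$, we get $W(u,\varphi)\le u+B+B'$ everywhere. Property (c) now follows from (1) and Lemma 1.

The number two cannot be increased. As in the examples of [2], let state 1 lead to the absorbing states 2 and 3 with probabilities $a$ and $a^2$, where $0\le a\le1/2$, and otherwise to itself. For the gains $(0,1,0)$ the value $V_1=1$ is not attained.

**4.** A *control space* is a pair $(A,L)$, where $A$ is a compact metric space and $L$ is a finite-dimensional space of continuous functions on $A$ containing the constants. Its *cone* is $K=\{f\in L:f\ge0\}$. A transition law is *built on* the spaces $(A_x,L_x)$ if $p_x(z|\cdot)\in L_x$ for all $x,z$.

The main example is a compact set in a Euclidean space together with the affine functions on it. Any law is built on the linear spans $L_x$ of its own transition functions. Condition (ii) of Section 1 says precisely that the cones of these spans are polyhedral.

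For $g\in K$ put
$$L(g)=\{f\in L:\ |f|\le cg\text{ for some }c\},\qquad K(g)=K\cap L(g).$$
Then $K(g)$ is the smallest face of $K$ containing $g$, its linear span is $L(g)$, and every face has this form. If $g\ne0$, the space $L(g)$ has a basis $f_1,\dots,f_m\in K$ with sum $g$, obtained by slightly perturbing $m$ copies of $g/m$.

Following Lourenço [12], a closed convex cone $K$ is called *amenable* if for each face $K'$ there is a constant $\kappa$ such that $\operatorname{dist}(f,K')\le\kappa\operatorname{dist}(f,K)$ for all $f$ in the span of $K'$.

**Lemma 4.** *The cone of $(A,L)$ is amenable if and only if for each $g\in K$ there is a $\kappa>0$ such that*
$$f\in L(g),\quad f\le1\quad\Longrightarrow\quad f\le\kappa g.\tag{9}$$

PROOF. The case $g=0$ is trivial. Here and below, ratios with denominator $g$ are considered on the set $\{g>0\}$. Let $f\in L(g)$. Since $L$ contains the constants, the distance from $-f$ to $K$ in the supremum norm is $\max f^+$. Similarly, the distance from $-f$ to $K(g)$ in the norm $\sup|f|/g$ of $L(g)$ is $\sup f^+/g$. All norms on a finite-dimensional space are equivalent, so amenability means that $\sup f^+/g\le\kappa\max f^+$ on $L(g)$. By homogeneity this is (9).

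The next lemma expresses the known fact that amenable cones are facially exposed (see [13], Proposition 2.3).

**Lemma 5.** *Let $K$ be amenable and $f,h\in K$. If $f$ vanishes wherever $h$ does, then $f\le ch$ for some $c$.*

PROOF. Put $g=f+h$. If the assertion is false, then $\inf h/g=0$, so that $\sup(tg-h)/g=t$ for all $t>0$. By Lemma 4 there is a point $a_t$ with $tg(a_t)-h(a_t)\ge t/\kappa$. Then $g(a_t)\ge1/\kappa$ and $h(a_t)\le t\|g\|$. At a limit point of $a_t$ as $t\to0$ we have $h=0$ and $f>0$, a contradiction.

**Theorem 2.** (a) *Every transition law built on control spaces with amenable cones is stable.*

(b) *Suppose the cone of $(A,L)$ is not amenable. Then there are a law with at most $\dim L+1$ states, built on $(A,L)$ in each state, a continuous gain function $q$, and a sequence $\lambda_n\to0$ with the following property. A stationary optimal strategy exists, but if $\varphi_n$ is $(q,\lambda_n)$-optimal for each $n$, then no limit point of the $\varphi_n$ is optimal.*

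Note that in (b) the gain function does not vary with $n$.

PROOF. (a) We first construct a decomposition of $X$ into communicating sets (cf. [2], Part III). Choose an excessive vector $u^0$ with the largest possible number of distinct coordinates, and call its level sets *blocks*. Let $g_x(a)$ be the probability of leaving the block of $x$ in one step from $x$ under the control $a$. Call $a$ *internal* if $g_x(a)=0$.

Put $e_x=-\exp(-u_x^0)$ and $h_x=-D_xe$. The function $-\exp(-t)$ is strictly increasing and strictly concave. By Jensen's inequality $h_x\ge0$, and $h_x$ vanishes exactly at the internal controls. By Lemma 5, after multiplying $e$ by a positive constant we have
$$g_x\le h_x=-D_xe,\qquad x\in X.\tag{10}$$

Within a block, each state is accessible from every other by internal controls. Otherwise some non-empty proper subset $Z$ of the block cannot be left by internal controls. For $x\in Z$, Lemma 5 then gives $p_x(X\setminus Z|\cdot)\le ch_x$. Hence, for small $\varepsilon>0$,
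$$D_x(e-\varepsilon1_Z)=-h_x+\varepsilon p_x(X\setminus Z|\cdot)\le0,\qquad x\in Z.$$
For $x\notin Z$ the left side equals $-h_x-\varepsilon p_x(Z|\cdot)\le0$. So $e-\varepsilon1_Z$ is excessive and has more distinct coordinates than $u^0$, which is impossible.

Therefore, on each block with more than one state, a mixture of finitely many internal controls defines an irreducible chain. By (2) there is a constant $B_1$ that bounds the oscillation of $u$ on every block whenever $\|Hu\|=1$.

Given such a $u$, take a vector $u'$ that is constant on the blocks and satisfies $\|u'-u\|\le B_1$. Then
$$D_xu'\le1+2B_1,\qquad |D_xu'|\le2\|u'\|g_x.$$
The second inequality shows that $D_xu'\in L_x(g_x)$. Let $\kappa$ be a common constant in (9) for $g_1,\dots,g_s$, and put $B_2=\kappa(1+2B_1)$. Then $D_xu'\le B_2g_x$. By (10), the vector $u'+B_2e$ is excessive. Its distance from $u$ is at most $B_1+B_2\|e\|$, and Theorem 1 applies.

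(b) Suppose that (9) fails for $g$ with every $\kappa$. We may take $\|g\|=1$. The function $g$ has arbitrarily small positive values, since otherwise (9) would hold. Hence $1\notin L(g)$ and $m=\dim L(g)<\dim L$. Let $f_1,\dots,f_m\in K$ be a basis of $L(g)$ with sum $g$.

There are functions $\ell_n=\sum_ib_{ni}f_i$ with $\sup\ell_n/g=1$ and $\ell_n\le1/n$. Choose points $a^n$ with $g(a^n)>0$ and $\ell_n(a^n)/g(a^n)\ge3/4$. Put $\alpha_n=3\cdot2^{-n-2}$, and take $0<\gamma_n\le1$ so small that
$$c_{ni}=\alpha_n+\gamma_nb_{ni}\in[2^{-n-1},2^{-n}],\qquad i=1,\dots,m.$$
Starting from $t_0=1$, choose successively
$$\lambda_n=\frac{\gamma_n}{16}\min\{g(a^n),t_{n-1}\},\qquad t_n\in g(A),\quad 0<t_n\le\frac{\gamma_n\lambda_n}8 .$$
Then $t_n<t_{n-1}/2$ and $\lambda_n\to0$.

Define $c_i(t)$ on $[0,1]$ to be $c_{ni}$ on $[t_n,t_{n-1}/2]$, to be $c_{1i}$ on $[1/2,1]$, and to be linear on the intervals in between, with $c_i(0)=0$. These functions are continuous and non-decreasing, with values in $[0,1]$.

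The states of the process are $0,1,\dots,m+1$. In state $0$ the gain is $-1$, and the process moves to $i\in\{1,\dots,m\}$ with probability $f_i(a)$, otherwise staying at $0$. In state $i\in\{1,\dots,m\}$ the gain is $c_i(g(a))$, and the process moves to $m+1$ with probability $g(a)$, otherwise staying at $i$. State $m+1$ is absorbing, with gain $0$.

Every selector has average gain $0$ from the states $1,\dots,m+1$. From state $0$ it has average gain $0$ if $g(\varphi(0))>0$, and $-1$ otherwise. By (1), a selector is optimal exactly when $g(\varphi(0))>0$.

Let $v=v(q,\lambda_n)$. For $1\le i\le m$, equation (3) gives
$$v_i=\max_{t\in g(A)}\frac{\lambda_nc_i(t)}{\lambda_n+t}.$$
The fraction is at least $c_{ni}-\gamma_n/8$ at $t=t_n$. It is at most $c_{ni}$ for $t\le t_{n-1}/2$, and at most $\gamma_n/8$ for larger $t$. Thus $|v_i-c_{ni}|\le\gamma_n/8$. Consequently the function $\rho=\sum_iv_if_i/g$, whose values lie in $[0,1]$, satisfies
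$$|\rho-\alpha_n-\gamma_n\ell_n/g|\le\gamma_n/8.$$

Again by (3), $\varphi_n(0)$ maximizes
$$R(a)=\frac{\sum_iv_if_i(a)-\lambda_n}{g(a)+\lambda_n}.$$
Where $g>0$ we have $\rho-2\lambda_n/g\le R\le\rho$. It follows that $R(a^n)\ge\alpha_n+\gamma_n/2$, whereas $R(a)\le\alpha_n+3\gamma_n/8$ whenever $g(a)\ge4/n$. Hence $g(\varphi_n(0))<4/n$, and every limit point $\varphi$ has $g(\varphi(0))=0$. The theorem is proved.

**Corollary 2.** *The law is built on control spaces with amenable cones, and so is stable, if each $A_x$ is a finite union of compact pieces of the following kinds:*

1) *a set whose transition vectors have a polytope as their convex hull;*

2) *a convex body with a unique supporting hyperplane at each boundary point, on which the transition functions are affine;*

3) *a Euclidean unit sphere, on which the transition functions are quadratic forms.*

PROOF. Let $L_x$ be the span of the transition functions. It is enough to verify (9) on each piece, and we may suppose that $g$ is not identically zero there.

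In case 1), it suffices to check the inequality $f\le\kappa g$ at the finitely many vertices of the polytope, and $f$ vanishes at those where $g$ does.

In case 2), either $\min g>0$, or $g$ vanishes at a boundary point. In the latter event every element of $K(g)$ vanishes there too, so $L(g)$ consists of the multiples of $g$. In both events (9) is clear.

In case 3), let $a'$ be the projection of $a$ onto the range of the matrix of $g$, and let $c$ be the least positive eigenvalue of this matrix. A form $f\in L(g)$ depends only on $a'$. If $f\le1$ on the sphere, then $f(a)\le|a'|^2\le g(a)/c$. The corollary is proved.

In contrast, the cone of non-negative affine functions on the half-disc $a_1^2+a_2^2\le1$, $a_2\ge0$ is not amenable. The conclusion of Lemma 5 fails for $f=a_2$ and $h=1-a_1$.

**5.** Fix an initial state $x$, gain functions $q^0,\dots,q^k$, and numbers $b_1,\dots,b_k$. The *constrained problem* is to maximize $W_x(q^0,\pi)$ subject to
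$$W_x(q^j,\pi)\ge b_j,\qquad j=1,\dots,k.\tag{11}$$
It is *feasible* if some strategy satisfies (11).

A closed convex cone $K$ is *nice* if $K^*+(K')^\perp$ is closed for every face $K'$, where $K^*$ is the dual cone. The connection of this property with the closedness of linear images of cones was developed by Pataki [14]. Amenable cones are nice, and the converse holds in dimensions up to three ([13], Proposition 2.3).

We shall use two elementary facts about finite-dimensional spaces. First, a linear image of a closed cone is closed if the cone meets the kernel only at zero. Second, the mean of a bounded random vector lies in the convex hull of its values.

**Lemma 6.** *The cone $K$ of $(A,L)$ is nice if and only if, for all $f_1,\dots,f_m\in K$, the convex cone $Q$ generated by the vectors $(f_1(a),\dots,f_m(a))$, $a\in A$, is closed.*

PROOF. The evaluations at the points of $A$ form a compact subset of the hyperplane $\{\xi\in L^*:\xi(1)=1\}$. The convex cone they generate is therefore closed. Its dual is $K$, so it equals $K^*$.

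Let $R_g$ be the cone of restrictions of elements of $K^*$ to $L(g)$. The set $K^*+K(g)^\perp$ is the inverse image of $R_g$ under the surjective restriction map. Hence it is closed exactly when $R_g$ is.

If $g=\sum f_i$, then $Q$ is the image of $R_g$ under $\xi\mapsto(\xi(f_1),\dots,\xi(f_m))$. The kernel meets $R_g$ only at zero, because a positive functional that vanishes at $g$ vanishes on $L(g)$. So $Q$ is closed if $R_g$ is. When the $f_i$ form a basis of $L(g)$, the map is an isomorphism, which gives the converse.

Let $\delta_z$ be the unit mass at $z$. Denote by $G$ the convex cone generated by all the vectors $p_z(\cdot|a)-\delta_z$, $z\in X$, $a\in A_z$.

**Lemma 7.** *If the law is built on control spaces with nice cones, then $G$ is closed.*

PROOF. Call $z$ and $z'$ equivalent if both vectors $\pm(\delta_z-\delta_{z'})$ belong to $G$. Let $\Pi$ be the map that sums the coordinates over each equivalence class. Its kernel lies in $G$, so $G=\Pi^{-1}(\Pi G)$. It suffices to prove that $\Pi G$ is closed.

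We have $\Pi G=\sum_zG_z$, where, for $z$ in the class $I$, the cone $G_z$ is generated by the vectors
$$\sum_{J\ne I}p_z(J|a)(\delta_J-\delta_I),\qquad a\in A_z.$$
By Lemma 6 each $G_z$ is closed. It remains to show that a relation $\sum_z\xi_z=0$ with $\xi_z\in G_z$ forces all the $\xi_z$ to vanish.

Write
$$r_I=\sum_{z\in I}\xi_z=\sum_{J\ne I}\rho_{IJ}(\delta_J-\delta_I),\qquad\rho_{IJ}\ge0.$$
Since $\sum_Ir_I=0$, the linear span of the $r_I$ lies in $\Pi G$. Let $y$ be orthogonal to this span, and let $y^2$ be its coordinatewise square. Then
$$\sum_{I\ne J}\rho_{IJ}(y_J-y_I)^2=\sum_I\langle r_I,y^2\rangle-2\sum_Iy_I\langle r_I,y\rangle=0.$$
If some $\rho_{IJ}$ were positive, $\delta_J-\delta_I$ would be orthogonal to all such $y$, and so would belong to the span. The states of $I$ and $J$ would then be equivalent, which is false. Hence all the $\rho_{IJ}$, and with them all the $\xi_z$, are zero. The lemma is proved.

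**Theorem 3.** (a) *If the law is built on control spaces with nice cones, every feasible constrained problem has a solution that uses only finitely many controls.*

(b) *If the cone of $(A,L)$ is not nice, then for some law built on $(A,L)$ in each state there is a feasible constrained problem, with gains depending only on the state, that has no solution.*

PROOF. (a) We use the linear program of Hordijk and Kallenberg [15] and a two-phase strategy as in [16]. Both were introduced for finite control sets.

For a measure $\mu$ on the pairs $(z,a)$, let $\bar\mu$ be its marginal on $X$. Let $\mathcal M$ be the set of probability measures such that
$$\int p_z(\cdot|a)\,d\mu=\bar\mu,\qquad \bar\mu-\delta_x\in G.\tag{12}$$
By Lemma 7, $\mathcal M$ is weakly compact.

Given $\pi$, let $\mu_N$ be the average of the distributions of $(x_{t-1},a_t)$ over $1\le t\le N$. It satisfies the first relation in (12) up to $O(1/N)$. It satisfies the second exactly, because the difference between the distributions of $x_t$ and $x_{t-1}$ belongs to $G$. A limit point $\mu$ of the $\mu_N$ therefore lies in $\mathcal M$, and upper semi-continuity gives $W_x(q^j,\pi)\le\int q^jd\mu$ for all $j$.

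Consequently $\int q^0d\mu$ attains a maximum on the non-empty compact set
$$\Big\{\mu\in\mathcal M:\ \int q^jd\mu\ge b_j,\ j=1,\dots,k\Big\},$$
and this maximum is at least the value of the constrained problem. Only finitely many integrals are involved, so we can take a maximizer $\mu$ with finite support.

By (12) there is a finitely supported measure $\eta\ge0$ such that the vector $n=\bar\mu+\bar\eta$ satisfies
$$n=\delta_x+\sum_{z,a}\eta(z,a)p_z(\cdot|a).\tag{13}$$
Consider the following strategy. In the first phase, at state $z$, use the control $a$ with probability $\eta(z,a)/n_z$, and with the remaining probability $\bar\mu_z/n_z$ pass at once to the second phase. In the second phase always use $a$ with probability $\mu(z,a)/\bar\mu_z$. By (12) and (13), zero denominators do not occur. Conditioning on the observed past turns this rule into a strategy in the sense of Section 2.

The expected numbers of visits in the first phase, including the moment of switching, form the least non-negative solution of
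$$y=\delta_x+\sum_{z:\,n_z>0}\ \sum_a y_z\frac{\eta(z,a)}{n_z}p_z(\cdot|a).$$
By (13) they do not exceed $n$. Hence the switching time $\tau$ has finite mean, and the switch occurs at $z$ with probability at most $\bar\mu_z$. These probabilities sum to one, so $x_\tau$ has distribution $\bar\mu$.

By (12), each pair $(x_{\tau+t-1},a_{\tau+t})$, $t\ge1$, has distribution $\mu$. Thus $F_x(q^j,\pi,N)$ differs from $N\int q^jd\mu$ by at most $2\|q^j\|\mathbf E\tau$, and the strategy solves the problem.

(b) By Lemma 6 there are $f_1,\dots,f_m\in K$, with $g=\sum f_i\le1$, whose cone $Q$ is not closed. Put $f=(f_1,\dots,f_m)$. The convex hull $Q_1$ of the vectors $f(a)/g(a)$ is then not closed. Take $\nu\in\overline{Q}_1\setminus Q_1$ and a relative interior point $\nu^0$ of $Q_1$. The point $\nu^0+t(\nu-\nu^0)$ belongs to $Q_1$ for $0\le t<1$, but not for $t\ge1$.

Let the initial state $0$ lead to the absorbing states $i=1,\dots,m$ with probabilities $f_i(a)$, and otherwise to itself. Under every strategy the distribution of $x_t$ has a limit $(y_0,y)$. If $y_0=0$, then $y$ is the mean of $f/g$ evaluated at the control used on leaving state $0$, so $y\in Q_1$. Conversely, every point of $Q_1$ is obtained by drawing one of finitely many controls at random and keeping it forever.

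For gains depending only on the state, the average gains are arbitrary linear functions of $(y_0,y)$. Constraints (11) can therefore express that $y_0=0$ and that $y$ lies on the line through $\nu^0$ and $\nu$. Under these constraints $\langle\nu-\nu^0,y\rangle$ does not attain its supremum. The theorem is proved.

In particular, all feasible constrained problems are solvable under the assumptions of Corollary 2. The next corollary shows that the passage to the limit requires more than the existence of optimal strategies, even under constraints.

**Corollary 3.** *There is a convex body $A\subset R^3$ with the following properties. In every process with control sets $A_x=A$ and affine transition functions, each gain function has a stationary optimal strategy and each feasible constrained problem has a solution. Yet in one such process, with at most five states and a fixed continuous gain function, some limit of discount optimal selectors as $\lambda\to0$ is not optimal. There is no such body in the plane.*

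PROOF. Lourenço, Roshchina and Saunderson ([13], Section 5) constructed a cone $K\subset R^4$ over a three-dimensional convex body that is nice but not amenable. Let $A$ be a compact base of $K^*$. The cone of non-negative affine functions on $A$ is isomorphic to $K$, so Theorems 2(b) and 3(a) apply.

By Theorem 3(a) with $k=0$, the control sets can be reduced to finite sets without lowering $V(q)$ in any state. A stationary optimal strategy therefore exists. For a plane body the cone is three-dimensional, so niceness implies amenability, and the last assertion follows from Theorems 3(b) and 2(a).

REMARK. By (5), the limit selectors of a stable law remain optimal if the lower limit in the definition of $W$ is replaced by the upper limit.

Stability does not, however, imply that the optimality equations studied in [7], [8] are solvable, or that $T(q,N)-NV(q)$ is bounded above. Let $A_1$ be the unit disc, let $q_1(a)=a_1$ and $p_1(2|a)=(1-a_2)/2$, and let the only other state, 2, be absorbing with gain $0$. This law is stable by Corollary 1, and $V(q)=0$ by (1). But for $a_2<1$ the control $a$ has expected total gain $2a_1/(1-a_2)$, which is unbounded above. Hence $T_1(q,N)\to\infty$, and no vector $r$ satisfies the inequality $q_1+D_1r\le0$ required by the second optimality equation.
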